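# A SHORT PROOF OF THE LOCAL CONVERGENCE OF THE PROXIMAL POINT ALGORITHM WITHOUT MONOTONICITY

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of Pennanen's local convergence theorem for the exact proximal point algorithm in a Hilbert space. The assumptions are that the Yosida regularization with parameter $\rho\ge0$ is maximal monotone around a set of solutions, that the starting point is near this set, and that the proximal parameters satisfy $\inf c_k>2\rho$. The proof rests on one equivalence and one inequality. Under a Lipschitz-type condition with constant $a$ on the inverse mapping, the same inequality gives the linear rate $a/\sqrt{a^2+\bar c(\bar c-2\rho)}$, where $\bar c=\liminf c_k$, and this rate is attained when $a>\rho$. The rate formula printed in the original theorem is shown to be false for some parameter values. For all other values, it follows from the rate proved here.

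*Key words.* Proximal point algorithm, local convergence, hypomonotonicity, rate of convergence.

**1. Introduction.** Let $H$ be a real Hilbert space and $T:H\rightrightarrows H$ a set-valued mapping. The *proximal point algorithm* seeks a solution of

$$(P)\qquad T(x)\ni0$$

by iterating $x_{k+1}\in(I+c_kT)^{-1}(x_k)$ with positive parameters $c_k$. Rockafellar (1976) proved its weak convergence when $T$ is maximal monotone, $(P)$ is solvable, and $\inf c_k>0$. Pennanen (2002, Theorem 9) showed that local convergence survives if $\inf c_k>2\rho$ and the *Yosida regularization* $T_\rho=(T^{-1}+\rho I)^{-1}$ is maximal monotone around the solutions in question. This result underlies his analysis of multiplier methods for nonmonotone problems.

Pennanen's proof starts from the theorem of Eckstein and Bertsekas (1992) on the relaxed proximal point algorithm and derives a rate estimate for that algorithm. It then localizes both results, using a connectedness argument for the solution set and a comparison of two relaxed resolvents. Finally, it returns from $T_\rho$ to $T$ through a resolvent identity.

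Later work has mostly widened the scope of the theorem. Iusem et al. (2003) and Combettes and Pennanen (2004) allow inexact steps, and Rockafellar (2021) refines the locally monotone case. Under global assumptions, one can argue through averaged resolvents (Bauschke et al. 2021, Kohlenbach 2022) or by direct estimates (Gorbunov et al. 2023). Evens, Latafat, and Patrinos (2025), building on Evens, Pas, et al. (2025), give a local analysis in $\mathbb R^n$ with a fixed preconditioner. They interpret each step as a relaxed projection onto a halfspace, and a separate proposition supplies the local existence of the steps. Alcantara (2026) treats the iteration as a forward method, with solvability and demiclosedness among the hypotheses.

Our aim is to prove Pennanen's theorem, including the existence and uniqueness of the iterates, with as little apparatus as possible. The main observation is that *a proximal step for $T$ is an inclusion for $T_\rho$ at a point of the segment joining the two iterates*. Localization thereby reduces to the convexity of a ball, and one use of monotonicity at that point gives the inequality from which all the convergence assertions follow. We need no relaxed algorithm, resolvent identity, averaged mapping, or halfspace projection, and no structural property of the solution set. The only nonelementary fact about monotone mappings that enters is Minty's theorem, and we include its proof.

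The simplification lies in this reduction; the individual tools are known. The use of $T_\rho$, its global extension, and the choice of the ball are Pennanen's. Inequality (6) below appears in various forms in the works just cited, for instance in Alcantara (2026, Proposition 3.1). The weak convergence argument is that of Opial (1967). The rate argument follows Rockafellar (1976), and for a fixed parameter the same contraction factor can be read from the proof of Alcantara (2026, Proposition 3.4(b)).

One assertion of the original theorem has to be corrected, since its rate formula is too small for some values of the constants. We prove a rate that implies the printed one whenever the latter is true, and that is never larger than the one the original argument yields.

Minty's theorem is proved in §2 and the main theorem in §3. The rates are compared in §4, and §5 treats the case where $T^{-1}$ has a Lipschitz localization.

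**2. Maximal monotone mappings.** A mapping $A:H\rightrightarrows H$ is *maximal monotone* when, for all $u,v\in H$,

$$(u,v)\in\operatorname{gph}A\iff\langle u-p,v-q\rangle\ge0\quad\forall\,(p,q)\in\operatorname{gph}A.\tag{1}$$

As in Pennanen (2002), a mapping is *maximal monotone in* $X\times Y$ if its graph agrees in $X\times Y$ with the graph of a maximal monotone mapping.

The following is the theorem of Minty (1962). The proof is a version of that of Simons and Zălinescu (2004), based on the function of Fitzpatrick (1988). A reader who knows the result can go directly to §3.

LEMMA 1 (MINTY). *Let $A$ be maximal monotone, $x\in H$, and $\lambda>0$. There is exactly one $v\in H$ with $v\in A(x-\lambda v)$.*

PROOF. The set $G=\{(p-x,\lambda q)\mid q\in A(p)\}$ also has property (1), and we must show that it contains exactly one pair $(u,w)$ with $u+w=0$. Two such pairs satisfy $0\le\langle u-u',w-w'\rangle=-\|u-u'\|^2$, so there is at most one.

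Let $m(u,w)=\inf_{(p,q)\in G}\langle u-p,w-q\rangle$. By (1), $G$ is nonempty, $m=0$ on $G$, and $m<0$ elsewhere. The nonnegative function

$$h(u,w)=\|u+w\|^2-2m(u,w)=\|u\|^2+\|w\|^2+2\sup_{(p,q)\in G}\{\langle u,q\rangle+\langle p,w\rangle-\langle p,q\rangle\}$$

is finite on $G$ and is the squared norm of $H\times H$ plus a lower semicontinuous convex function. Hence

$$h((1-t)\xi+t\eta)\le(1-t)h(\xi)+th(\eta)-t(1-t)\|\xi-\eta\|^2\qquad(0<t<1).$$

Taking $t=1/2$ shows that minimizing sequences are Cauchy, so $h$ has a minimizer $\xi=(u,w)$. Letting $t\searrow0$ then gives $h(\eta)\ge h(\xi)+\|\eta-\xi\|^2$. For $\eta=(p,q)\in G$, this yields

$$\|p+q\|^2\ge\|u+w\|^2+\|p-u\|^2+\|q-w\|^2,$$

which rearranges to $\langle p+w,q+u\rangle\ge\|u+w\|^2$. Thus $m(-w,-u)\ge\|u+w\|^2$. Since $m\le0$, we get $u+w=0$ and $(u,w)=(-w,-u)\in G$. □

**3. Local convergence.** We write $\mathbb B(x,\epsilon)$ for an open ball, $\mathbb B(\epsilon)=\mathbb B(0,\epsilon)$, and $d_Z$ for the distance to a set $Z$. A sequence $\{x_k\}$ is *Fejér monotone* with respect to $Z$ if $\{\|x_k-z\|\}$ is nonincreasing for each $z\in Z$. It converges to $\bar x$ *linearly with rate* $r<1$ if, for each $r'>r$, we have $\|x_{k+1}-\bar x\|\le r'\|x_k-\bar x\|$ for all large $k$. The definition of $T_\rho$ says that

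$$v\in T(x)\iff v\in T_\rho(x+\rho v).\tag{2}$$

THEOREM 2. *Let $T:H\rightrightarrows H$ and $\rho\ge0$ be such that $T_\rho$ is maximal monotone in $X\times Y$, where $Y$ is a neighborhood of $0$. Assume that $Z=T^{-1}(0)\cap X$ is nonempty, that $Z+\mathbb B(\delta)\subset X$ for some $\delta>0$, and that $\underline c=\inf c_k>2\rho$. Fix $\epsilon\in(0,\delta]$ with $\mathbb B(2\epsilon/\underline c)\subset Y$. Let $d_Z(x_0)<\epsilon$, and let $\bar x$ be any point of $Z$ with $\|x_0-\bar x\|<\epsilon$.*

(a) *The rule*

$$\{x_{k+1}\}=\mathbb B(\bar x,\epsilon)\cap(I+c_kT)^{-1}(x_k)$$

*defines a unique sequence. This sequence is Fejér monotone with respect to $Z$ and converges weakly to a point of $Z$.*

(b) *Suppose also that, for some $a\ge0$ and some neighborhood $U$ of $0$,*

$$y\in U,\quad x\in T^{-1}(y)\cap X\implies\|x-\bar x\|\le a\|y\|.\tag{3}$$

*Then $Z=\{\bar x\}$, and for all large $k$,*

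$$\|x_{k+1}-\bar x\|\le r(c_k)\|x_k-\bar x\|,\qquad r(c)=\frac{a}{\sqrt{a^2+c(c-2\rho)}}.\tag{4}$$

*In particular, $\{x_k\}$ converges to $\bar x$ linearly with rate $r(\bar c)<1$, where $\bar c=\liminf c_k$ and $r(\infty)=0$.*

PROOF. Let $A$ be a maximal monotone mapping that agrees with $T_\rho$ in $X\times Y$, and put $B=\mathbb B(\bar x,\epsilon)\subset X$. By (2), $A^{-1}(0)\cap X=Z$.

*The equivalence.* Suppose that $c\ge\underline c$ and that both $x$ and $x-cv$ lie in $B$. Then $x-(c-\rho)v$ lies between them, hence in $X$, and $\|v\|<2\epsilon/\underline c$, so $v\in Y$. By (2), therefore,

$$x-cv\in(I+cT)^{-1}(x)\iff v\in T(x-cv)\iff v\in A(x-(c-\rho)v).\tag{5}$$

*The inequality.* Starting from $x_0$, use Lemma 1 to define $v_k$, $u_k$, and $x_{k+1}$ by

$$v_k\in A(u_k),\qquad u_k=x_k-(c_k-\rho)v_k,\qquad x_{k+1}=x_k-c_kv_k.$$

For $z\in Z$, monotonicity gives $\langle u_k-z,v_k\rangle\ge0$, that is, $\langle x_k-z,v_k\rangle\ge(c_k-\rho)\|v_k\|^2$. Expanding $\|x_k-z-c_kv_k\|^2$, we obtain

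$$\|x_{k+1}-z\|^2+c_k(c_k-2\rho)\|v_k\|^2\le\|x_k-z\|^2.\tag{6}$$

So $\{x_k\}$ is Fejér monotone and stays in the closed ball $C\subset B$ with center $\bar x$ and radius $\|x_0-\bar x\|$. By (5) and the uniqueness in Lemma 1, $x_{k+1}$ is the one and only point of $B\cap(I+c_kT)^{-1}(x_k)$.

*Weak convergence.* Since $c_k(c_k-2\rho)\ge(1-2\rho/\underline c)c_k^2$, summing (6) shows that $c_kv_k\to0$. Hence $v_k\to0$ and $u_k-x_k\to0$. Let $z\in C$ be the weak limit of a subsequence of $\{x_k\}$. For $(p,q)\in\operatorname{gph}A$, passing to the limit in $\langle u_k-p,v_k-q\rangle\ge0$ gives $\langle z-p,0-q\rangle\ge0$. By (1), $z\in A^{-1}(0)\cap X=Z$.

If $z'$ is another such limit, then $\|x_k-z\|^2-\|x_k-z'\|^2$ converges by (6), and therefore so does $\langle x_k,z'-z\rangle$. Its limit equals both $\langle z,z'-z\rangle$ and $\langle z',z'-z\rangle$, so $z=z'$. Thus the bounded sequence $\{x_k\}$ converges weakly to $z$, which proves (a).

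*The rate.* Taking $y=0$ in (3) gives $Z=\{\bar x\}$. We have $x_{k+1}\in T^{-1}(v_k)\cap X$ by (5), and $v_k\in U$ for large $k$, so that $\|x_{k+1}-\bar x\|\le a\|v_k\|$. Multiplying (6) by $a^2$, with $z=\bar x$, we get

$$\big(a^2+c_k(c_k-2\rho)\big)\|x_{k+1}-\bar x\|^2\le a^2\|x_k-\bar x\|^2,$$

which is (4). The last claim follows because $r$ is continuous, nonincreasing, and less than $1$ on $(2\rho,\infty]$. □

The hypotheses of Pennanen (2002, Theorem 9) imply those of Theorem 2. That theorem also asks that $X$ and $Y$ be open and that $Z$ be closed. For the rate, it requires $c_k\nearrow\bar c$ and imposes (3) with the larger set $X-\rho Y$ in place of $X$. Part (a) thus contains its first assertion in full, and it remains to compare the rates.

**4. The rate of convergence.** The rate printed in Pennanen (2002, Theorem 9) is $s(\bar c)$, where

$$s(c)=\sqrt{1-\frac{c}{c-\rho}\Big(2-\frac{c}{c-\rho}\Big)\frac{c^2}{(a+\rho)^2+c^2}},\qquad s(\infty)=0.$$

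The proof given there applies a relaxed algorithm with parameters $c_k-\rho$. What it establishes is therefore the rate $\tilde s(\bar c)$, where $\tilde s$ is obtained by replacing $c$ with $c-\rho$ in the last fraction. For $2\rho<c<\infty$, put $\gamma=c(c-2\rho)$. Then

$$\begin{aligned}
1-r(c)^2&=\frac{\gamma}{(c-\rho)^2+a^2-\rho^2},\\
1-\tilde s(c)^2&=\frac{\gamma}{(c-\rho)^2+(a+\rho)^2},\\
1-s(c)^2&=\frac{\gamma}{(c-\rho)^2+(a+\rho)^2(1-\rho/c)^2}.
\end{aligned}\tag{7}$$

Thus $r(c)\le\tilde s(c)$, with strict inequality when $\rho>0$. To compare $r$ with $s$, we use a scaled rotation, a standard source of worst cases for this algorithm; see, for example, Gorbunov et al. (2023).

PROPOSITION 3. *Let $\rho\ge0$, $a\ge0$, and $2\rho<\bar c\le\infty$.*

(a) *If $a\le\rho$ or $\bar c=\infty$, then $r(\bar c)\le s(\bar c)$.*

(b) *If $a>\rho$, there is a linear mapping $T$ on $\mathbb R^2$ that satisfies the assumptions of Theorem 2, including (3), with $X=Y=U=\mathbb R^2$, and for which (4) is an equality for every $x_0$ and $k$.*

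*Consequently, $s(\bar c)$ is a valid rate for all mappings satisfying Pennanen's hypotheses with these constants if and only if $r(\bar c)\le s(\bar c)$.*

PROOF. Part (a) follows from (7) and $r(\infty)=0$. For (b), identify $\mathbb R^2$ with $\mathbb C$ and let $T(x)=x/\mu$, where $\mu=-\rho+i\sqrt{a^2-\rho^2}$. Then $T_\rho$ is multiplication by the purely imaginary number $1/(\mu+\rho)$, so it is maximal monotone. Since $|\mu|=a$, condition (3) holds with $\bar x=0$. The iteration is $x_{k+1}=\mu x_k/(\mu+c_k)$, and $|\mu+c_k|^2=a^2+c_k(c_k-2\rho)$, which gives equality in (4).

If $r(\bar c)\le s(\bar c)$, the rate $s(\bar c)$ is valid by Theorem 2. Otherwise $a>\rho$ by (a), and the mapping just constructed, which satisfies Pennanen's hypotheses as well, violates that rate for every $x_0\ne0$. □

EXAMPLE 4. Take $\rho=1$, $a=3$, and $c_k\equiv3$ in Proposition 3(b). Every step multiplies $\|x_k\|^2$ by exactly $3/4$, whereas $s(3)^2=73/100$. The printed rate therefore fails for these constants.

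**5. Application to Lipschitz localizations.** The case that Pennanen uses for multiplier methods (his Corollary 10) also follows quickly.

COROLLARY 5. *Let $0\in T(\bar x)$. Suppose that, for some neighborhoods $X_0\ni\bar x$ and $Y_0\ni0$, the mapping $F(y)=T^{-1}(y)\cap X_0$ is single-valued and Lipschitz on $Y_0$ with constant $\kappa$. If $\inf c_k>2\kappa$, then for all small $\epsilon>0$ and all $x_0\in\mathbb B(\bar x,\epsilon)$, the rule of Theorem 2(a) defines a unique sequence. It converges to $\bar x$ Fejér monotonically and linearly with rate $\kappa/(\bar c-\kappa)$, where $\bar c=\liminf c_k$.*

PROOF. Choose open balls $X$ and $Y$, centered at $\bar x$ and $0$, with $\operatorname{cl}Y\subset Y_0$ and $X-\kappa Y\subset X_0$. Let $P$ be the projection onto $\operatorname{cl}Y$. Since $F\circ P$ is Lipschitz with constant $\kappa$, the mapping $M=F\circ P+\kappa I$ is continuous and monotone on $H$. It is also maximal: if $\langle y-y',w-M(y')\rangle\ge0$ for all $y'$, then taking $y'=y+t(w-M(y))$, dividing by $t>0$, and letting $t\searrow0$ gives $w=M(y)$.

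For $(u,v)\in X\times Y$ we have $u-\kappa v\in X_0$, so by (2),

$$v\in T_\kappa(u)\iff u-\kappa v=F(v)\iff v\in M^{-1}(u).$$

Thus $T_\kappa$ is maximal monotone in $X\times Y$. Theorem 2 now applies with $Z=\{\bar x\}$, $U=Y$, and $a=\rho=\kappa$, and in this case $r(c)=\kappa/(c-\kappa)$. □

The rate displayed in Corollary 10 and in Theorems 14 and 16 of Pennanen (2002) is $s(\bar c)$ with $a=\rho=\kappa$. By Proposition 3(a), it is at least $\kappa/(\bar c-\kappa)$, so the correction in §4 does not affect those results.
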